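# A Short Convergence Proof for Adaptive Model Design in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer who controls the rewards and transitions of a Markov decision process (MDP) can steer the agent acting in it. Chen et al. (2022) give a gradient method for this bilevel problem. Their main theorem states that, for a convex design objective, the error after $T$ steps is $O(T^{-1/2})$. We give a short, self-contained proof, which uses one perturbation inequality for the inner loop and one decreasing potential for the outer loop. The proof needs only a weaker condition on the learning rate and the inner iteration number, and it yields the faster rate $O(T^{-1})$.

## 1. Introduction

An agent in a Markov decision process (MDP) maximizes its own reward, which may differ from the welfare of the surrounding system. A regulator can narrow this gap by changing the environment. A tax, for example, alters both what a firm earns and how its cash evolves. Choosing the tax is a bilevel problem with an MDP at the lower level.

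Chen et al. (2022) solve such problems by alternating $K$ Bellman updates with one gradient step on the design parameter. Since $K$ is fixed, every gradient is inexact, and each step moves the target of the Bellman updates. Their convergence proof (their Theorem 5.4) distinguishes whether the gradient error is large or small relative to the gradient. It shows that the run changes regime at most once, derives a rate in each regime, and maximizes over the time of the change. This raises a question: *is there a single quantity that decreases at every step and gives the rate directly?*

We show that there is. If $L$ is the smoothness constant, the quantity is

$$2L\cdot(\text{objective gap})+(\text{inner-loop error})^2 .$$

Its decrease follows from completing a square and applying the Cauchy–Schwarz inequality once. No cases, averaging of iterates, unrolling of errors across outer steps, or tuned weights are needed.

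The MDP estimates also become shorter. The update of $\nabla_\theta Q$ and the designer's gradient are the same chain-rule expression applied to two different maps, so one inequality controls both.

### 1.1. Related work

We take from Chen et al. (2022) the algorithm, the matrix $A_K$, and the idea of weighting the two inner errors by a vector $\beta$. We use none of their lemmas. Theirs is the only proof of the theorem that we know of.

Convergence of the derivatives of a contractive iteration goes back to Gilbert (1992). Grazzi et al. (2020) give explicit rates, and for fixed $\theta$ our perturbation inequality is an estimate of their kind.

Adding inner errors to an outer potential is also a known device. Arbel & Mairal (2022) use it for strongly convex lower levels, coupling three error recursions through chosen weights. The closest general framework is that of Dizon & Valkonen (2024), in whose terms our (9) is a *tracking inequality*. They derive cumulative error bounds from such inequalities and obtain, among other results, local $O(1/T)$ bounds on function values. Zhou et al. (2026) stress the benefit of squaring the errors late, as we do. For tabular MDPs with a fixed kernel, Yang et al. (2025) prove stationarity rates for a different warm-started method.

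Our contribution is an arrangement of these ideas in which one constant $L$ governs both levels, so that the descent inequality and the tracking inequality involve the same square. The last step of the proof, taking reciprocals, is standard for gradient descent (Nesterov, 2004, §2.1.5).

### 1.2. Notation

The state space $\mathcal S$ is a measurable space and the action space $\mathcal A$ is finite. Functions on $\mathcal S$ or $\mathcal S\times\mathcal A$ are bounded and measurable. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the supremum of this norm over the values of a function. Differences of policies carry the norm $\|\mu\|_1=\sup_s\sum_a|\mu(a|s)|$, and linear maps carry the induced operator norms. An $\mathbb R^d$-valued function $G$ is identified with the linear map $v\mapsto G^\top v$. Finally, $\langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a)$.

## 2. Background

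Fix a regularization parameter $\epsilon>0$. In an entropy-regularized MDP (Geist et al., 2019), a function $Q$ determines a value function and a policy,

$$V(Q)(s)=\epsilon^{-1}\ln\sum_a e^{\epsilon Q(s,a)},\qquad \pi(Q)=e^{\epsilon(Q-V(Q))}.$$

Write $\tilde q=q-\langle\pi,q\rangle$. Differentiation in $Q$ gives

$$\partial V[q]=\langle\pi,q\rangle,\qquad \partial\pi[q]=\epsilon\pi\tilde q,\qquad \partial^2\pi[q,w]=\epsilon^2\pi\big(\tilde q\tilde w-\langle\pi,\tilde q\tilde w\rangle\big).$$

Since $\langle\pi,\tilde q^2\rangle\le\|q\|^2$, the Cauchy–Schwarz inequality yields

$$\|\partial V\|\le1,\qquad\|\partial\pi\|\le\epsilon,\qquad\|\partial^2\pi\|\le2\epsilon^2.\tag{1}$$

## 3. Problem Formulation

A design parameter $\theta\in\mathbb R^d$ determines a reward $r_\theta$ and a transition kernel $P_\theta$. We view the kernel as the operator $(P_\theta V)(s,a)=\int V(s')P_\theta(\mathrm ds'|s,a)$. For a discount factor $\gamma\in[0,1)$ and a design objective $F(\theta,\pi)$, define

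$$\mathcal B(\theta,Q)=r_\theta+\gamma P_\theta V(Q),\qquad f(\theta,Q)=-F(\theta,\pi(Q)).$$

By (1), $\mathcal B(\theta,\cdot)$ is a $\gamma$-contraction. Its fixed point $Q^*(\theta)$ gives the agent's regularized optimal policy $\pi(Q^*(\theta))$. The designer minimizes

$$l(\theta)=f(\theta,Q^*(\theta)).$$

## 4. Algorithm

The algorithm stores a pair $z=(Q,G)$ that estimates $z^*(\theta)=(Q^*(\theta),\nabla Q^*(\theta))$. For $\phi\in\{\mathcal B,f\}$, let

$$\widehat\nabla\phi(\theta,z)=\partial_\theta\phi(\theta,Q)+\partial_Q\phi(\theta,Q)\,G .$$

The four partial derivatives are

$$\begin{aligned}
\partial_\theta\mathcal B&=\nabla r_\theta+\gamma(\nabla P_\theta)V(Q),&\qquad \partial_Q\mathcal B&=\gamma P_\theta\langle\pi(Q),\cdot\,\rangle,\\
\partial_\theta f&=-\partial_\theta F,& \partial_Qf&=-\partial_\pi F\circ\partial\pi(Q).
\end{aligned}\tag{2}$$

One inner iteration is the map $\Psi_\theta(z)=\big(\mathcal B(\theta,Q),\widehat\nabla\mathcal B(\theta,z)\big)$.

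**Algorithm 1** (Chen et al., 2022). Given $\eta>0$, $K\ge1$, and arbitrary $\theta_0$ and $z_{-1}$, compute for $t=0,1,\dots$

$$z_t=\Psi_{\theta_t}^K(z_{t-1}),\qquad g_t=\widehat\nabla f(\theta_t,z_t),\qquad\theta_{t+1}=\theta_t-\eta g_t .$$

This is their Algorithm 1 in compact notation. They write $(\nabla P_\theta)V$ as $\mathbb E_{P_\theta}[V\nabla_\theta\ln P_\theta]$, and they write $-g_t$ using a reference distribution, which cancels in the expectation.

## 5. Convergence Analysis

We first collect what is needed about the MDP in one lemma, and then state the theorem.

### 5.1. Convergence of the Inner Loop

**Assumption 5.1** (Continuity). We have $\|r_\theta\|\le B_r$. The derivatives $\nabla r_\theta$ and $\nabla P_\theta$ exist, are bounded by $L_{r,0}$ and $L_{P,0}$, and are Lipschitz with constants $L_{r,1}$ and $L_{P,1}$. The objective $F$ is differentiable, $\|\partial_\pi F\|\le L_\pi$, and

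$$\begin{aligned}
\|\partial_\theta F(\theta,\pi)-\partial_\theta F(\bar\theta,\bar\pi)\|&\le L_{\theta\theta}\|\theta-\bar\theta\|+L_{\theta\pi}\|\pi-\bar\pi\|_1,\\
\|\partial_\pi F(\theta,\pi)-\partial_\pi F(\bar\theta,\bar\pi)\|&\le L_{\theta\pi}\|\theta-\bar\theta\|+L_{\pi\pi}\|\pi-\bar\pi\|_1 .
\end{aligned}$$

Here $\partial_\pi F$ acts on directions that sum to zero over the actions. All constants are positive, except that $L_{\theta\pi}$ may vanish.

We remark that Chen et al. list no mixed constant. In their (69)–(70), however, they apply their smoothness bounds with both arguments of $F$ changing, which is the case $L_{\theta\pi}=0$ above. We allow any finite value. The mixed derivative cannot be ignored: Proposition B.1 shows that no learning rate computed from smoothness in each variable separately can guarantee convergence.

Put $U=B_r/(1-\gamma)$ and $\Gamma=(L_{r,0}+\gamma L_{P,0}U)/(1-\gamma)$. Fix any numbers $C_0,L$ and vectors $\alpha,\beta\in\mathbb R^2$ with

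$$\begin{aligned}
\alpha_1&\ge\Gamma,&\alpha_2&\ge\frac{L_{r,1}+\gamma(L_{P,1}U+2L_{P,0}\Gamma+\epsilon\Gamma^2)}{1-\gamma},\\
\beta_1&\ge\epsilon L_{\theta\pi}+\epsilon^2\Gamma(L_{\pi\pi}+2L_\pi),\quad&\beta_2&\ge\epsilon L_\pi,\\
C_0&\ge L_{P,0}+\epsilon\Gamma,&L&\ge L_{\theta\theta}+\epsilon\Gamma L_{\theta\pi}+\beta^\top\alpha .
\end{aligned}\tag{3}$$

With equality throughout, these are polynomials in $\epsilon$ of degree at most two. For $L_{\theta\pi}=0$, the constants in the original proof also satisfy (3), once its $\alpha_1$ is corrected to $\Gamma$ (its (77) omits the dependence of $P_\theta$ on $\theta$). Define

$$\|(Q,G)\|_\beta=\beta_1\|Q\|+\beta_2\|G\|,\qquad A_K=\gamma^K\begin{bmatrix}1&0\\C_0K&1\end{bmatrix},\qquad\hat\beta=\begin{bmatrix}1/\beta_1\\1/\beta_2\end{bmatrix},\qquad\rho=\beta^\top A_K\hat\beta .$$

**Lemma 5.2** (Inner loop). *Under Assumption 5.1, $Q^\ast$ and $l$ are differentiable, and the following hold for all $\theta$ and $z$.*

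(a) $\|\Psi_\theta^K(z)-z^*(\theta)\|_\beta\le\rho\,\|z-z^*(\theta)\|_\beta$.

(b) $\|\widehat\nabla f(\theta,z)-\nabla l(\theta)\|\le\|z-z^*(\theta)\|_\beta$.

(c) Both $z^*$, in the norm $\|\cdot\|_\beta$, and $\nabla l$ are $L$-Lipschitz.

*Proof.* Given in §A.1. □

### 5.2. Convergence of the Outer Loop

**Assumption 5.3** (Convexity). The function $l$ is convex, has a minimizer $\theta^*$, and has bounded sublevel sets.

**Theorem 5.4** (Convergence of Algorithm 1). *Let Assumptions 5.1 and 5.3 hold, and suppose that*

$$(1+\rho^2)(1+\eta L)<2.\tag{4}$$

*Then, from every initialization,*

$$l(\theta_T)-l(\theta^*)=O(T^{-1}).$$

*Moreover, (4) follows from the condition of Chen et al. (2022, Theorem 5.4),*

$$\beta^\top A_K(\hat\beta+4\eta\alpha)\le1-\tfrac43\eta L .\tag{5}$$

*In particular, (5) implies their rate $O(T^{-1/2})$.*

*Proof.* Given in §A.2, with an explicit constant. □

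We remark that (4) lets us choose $\eta$ and $K$ separately. It holds whenever $\eta\le1/(2L)$ and $\rho=\gamma^K(2+KC_0\beta_2/\beta_1)\le1/2$.

## A. Proofs of Main Results

### A.1. Proof of Lemma 5.2

**The fixed point.** The map $\mathcal B$ is continuously differentiable and $\|\partial_Q\mathcal B\|\le\gamma<1$, so $I-\partial_Q\mathcal B$ is invertible. By the implicit function theorem in Banach spaces, $Q^*$ is continuously differentiable. The chain rule then gives

$$\Psi_\theta(z^*(\theta))=z^*(\theta),\qquad\widehat\nabla f(\theta,z^*(\theta))=\nabla l(\theta).\tag{6}$$

Let $V^*=V(Q^*(\theta))$ and $\operatorname{osc}=\sup-\inf$. The values of $V^*-\epsilon^{-1}\ln|\mathcal A|$ lie between $\inf Q^*$ and $\sup Q^*$, so

$$\operatorname{osc}V^*\le\operatorname{osc}Q^*\le2B_r+\gamma\operatorname{osc}V^* .$$

Hence $V^*$ is within $U$ of a constant. Every $\nabla P_\theta$ annihilates constants, because $P_\theta1=1$. Thus (2) and (6) give $\|\nabla Q^*\|\le L_{r,0}+\gamma L_{P,0}U+\gamma\|\nabla Q^*\|$, that is, $\|\nabla Q^*\|\le\Gamma$.

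**The perturbation inequality.** Compare an arbitrary point $(\theta,Q,G)$ with an exact point $(\bar\theta,\bar Q,\bar G)=(\bar\theta,z^*(\bar\theta))$. Let $\Delta$ denote the difference of a quantity between the two points, and put $u=\|\Delta\theta\|$, $x=\|\Delta Q\|$ and $y=\|\Delta G\|$.

Change one factor at a time in (2), applying $\Delta\nabla P$ to $V(\bar Q)$. By (1) and Assumption 5.1,

$$\|\partial_Q\phi\|\le c_0,\qquad\|\Delta\partial_\theta\phi\|\le c_1u+c_2x,\qquad\|\Delta\partial_Q\phi\|\le c_2u+c_3x,$$

with the following constants.

| $\phi$ | $c_0$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|---|
| $\mathcal B$ | $\gamma$ | $L_{r,1}+\gamma L_{P,1}U$ | $\gamma L_{P,0}$ | $\gamma\epsilon$ |
| $f$ | $\epsilon L_\pi$ | $L_{\theta\theta}$ | $\epsilon L_{\theta\pi}$ | $\epsilon^2(L_{\pi\pi}+2L_\pi)$ |

Since $\Delta\widehat\nabla\phi=\Delta\partial_\theta\phi+(\Delta\partial_Q\phi)\bar G+\partial_Q\phi(\theta,Q)\Delta G$ and $\|\bar G\|\le\Gamma$, we obtain

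$$\|\Delta\widehat\nabla\phi\|\le(c_1+\Gamma c_2)\,u+(c_2+\Gamma c_3)\,x+c_0\,y.\tag{7}$$

**Claims (a) and (b).** Take $\bar\theta=\theta$, so that $u=0$, and recall (3) and (6). For $\phi=f$, inequality (7) gives (b).

For $\phi=\mathcal B$, it shows, together with the contraction of $\mathcal B$, that the errors after one inner iteration are at most $(\gamma x,\ \gamma C_0x+\gamma y)^\top=A_1(x,y)^\top$ entrywise. Now $A_1^K=A_K$ and $(x,y)^\top\le\hat\beta\,\|z-z^*(\theta)\|_\beta$. This gives (a).

**Claim (c).** Take $(Q,G)=z^*(\theta)$, so that $x\le\Gamma u\le\alpha_1u$. For $\phi=\mathcal B$, (6) and (7) give $y\le(c_1+2\Gamma c_2+\Gamma^2c_3)u+\gamma y$, hence $y\le\alpha_2u$. Therefore $\|\Delta z^*\|_\beta\le\beta^\top\alpha\,u\le Lu$. For $\phi=f$, they give

$$\|\Delta\nabla l\|\le(L_{\theta\theta}+\epsilon\Gamma L_{\theta\pi}+\beta^\top\alpha)\,u\le Lu.\qquad\square$$

### A.2. Proof of Theorem 5.4

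Put $\lambda=\eta L$. Condition (5) gives $0\le\rho\le1-\lambda$ and $\lambda<1$. Hence $(1+\rho^2)(1+\lambda)\le2-\lambda^2(1-\lambda)<2$, which is (4).

Now assume (4), so that $\lambda<1$ and $\kappa=2/(1+\lambda)-1-\rho^2>0$. Define

$$\delta_t=\|z_t-z^*(\theta_t)\|_\beta,\qquad E_t=\delta_t+\lambda\|g_t\|,\qquad\Phi_t=2L\big(l(\theta_t)-l(\theta^*)\big)+\delta_t^2.\tag{8}$$

**The potential decreases.** By Lemma 5.2(a) and (c),

$$\delta_{t+1}\le\rho\,\|z_t-z^*(\theta_{t+1})\|_\beta\le\rho E_t.\tag{9}$$

By (c), $l(\theta_{t+1})-l(\theta_t)\le-\eta\nabla l(\theta_t)^\top g_t+\tfrac12L\eta^2\|g_t\|^2$. By (b), $\|g_t-\nabla l(\theta_t)\|\le\delta_t$. Hence

$$\begin{aligned}
2L\big(l(\theta_{t+1})-l(\theta_t)\big)&\le-2\lambda\|g_t\|^2+2\lambda\delta_t\|g_t\|+\lambda^2\|g_t\|^2\\
&=E_t^2-\delta_t^2-2\lambda\|g_t\|^2 .
\end{aligned}$$

Add the square of (9), and use the Cauchy–Schwarz inequality $E_t^2\le(1+\lambda)(\delta_t^2+\lambda\|g_t\|^2)$. This yields

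$$\Phi_{t+1}-\Phi_t\le(1+\rho^2)E_t^2-2\big(\delta_t^2+\lambda\|g_t\|^2\big)\le-\kappa E_t^2.\tag{10}$$

**The rate.** Since $\Phi_t\le\Phi_0$, we have $\delta_t\le\sqrt{\Phi_0}$, and every $\theta_t$ lies in the sublevel set $\{l\le l(\theta^*)+\Phi_0/(2L)\}$. Let $D>0$ bound the distance from its points to $\theta^*$. By convexity,

$$l(\theta_t)-l(\theta^*)\le D\|\nabla l(\theta_t)\|\le D(\delta_t+\|g_t\|)\le DE_t/\lambda .$$

Also $\delta_t^2\le\sqrt{\Phi_0}\,E_t$. Thus $\Phi_t\le RE_t$ with $R=2D/\eta+\sqrt{\Phi_0}$.

If $\Phi_T=0$, there is nothing to prove. Otherwise (10) gives, for every $t<T$,

$$\frac1{\Phi_{t+1}}-\frac1{\Phi_t}\ge\frac{\Phi_t-\Phi_{t+1}}{\Phi_t^2}\ge\frac\kappa{R^2}.$$

Summing over $t<T$, we conclude that

$$l(\theta_T)-l(\theta^*)\le\frac{\Phi_T}{2L}\le\frac{R^2}{2L\kappa\,T}.\qquad\square$$

## B. Technical Results

The proof above does not use this section, which only explains why Assumption 5.1 contains a mixed constant. The example adapts the classical function $xy\ln(x^2+y^2)$, whose pure second derivatives are bounded while its mixed derivative is not.

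**Proposition B.1** (Separate smoothness is not enough). *Let $\epsilon=1$. There are a parameterized MDP as in Assumption 5.1 and smooth objectives $F_\tau$, $0<\tau\le1$, with the following properties.*

1. *The derivatives $\partial_\theta F_\tau$, $\partial_\pi F_\tau$, $\partial_\theta^2F_\tau$ and $\partial_\pi^2F_\tau$ are bounded uniformly in $\tau$, and Assumption 5.3 holds for each $\tau$.*
2. *For every $\eta>0$ there are $\tau$ and $\theta_0$ such that, for all $K\ge1$, the gap $l(\theta_t)-l(\theta^\ast)$ is a positive constant.*

*Proof.* Take one state, two actions $\pm$, and $r_\theta(\pm)=\pm\tanh\theta$ with $\theta\in\mathbb R$. Write $p=\pi(+)-\pi(-)$. The optimal policy has $p=w(\theta):=\tanh(\tanh\theta)$. After one inner iteration, $Q$ and $G$ are exact up to additive constants, which do not affect $g_t$. So Algorithm 1 is exact gradient descent on $l$.

On $[-1,1]^2$, let $N=x^2+y^2+\tau$ and $h(x,y)=xy\ln(3/N)$. Then

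$$h_x=y\ln\frac3N-\frac{2x^2y}N,\qquad h_{xx}=-\frac{6xy}N+\frac{4x^3y}{N^2},\qquad h_{xy}=\ln\frac3N-\frac{2(x^2+y^2)}N+\frac{4x^2y^2}{N^2}.$$

Thus $h_x$ and $h_{xx}$, and by symmetry $h_y$ and $h_{yy}$, are bounded uniformly in $\tau$. Also $h_{xy}\ge-2$. The objective

$$F_\tau(\theta,\pi)=-C\sqrt{1+\theta^2}-h(w(\theta),p)$$

therefore has the stated derivative bounds. Moreover,

$$l''=C(1+\theta^2)^{-3/2}+(h_{xx}+2h_{xy}+h_{yy})\,(w')^2+(h_x+h_y)\,w''.$$

Since $w'$ and $w''$ decay exponentially, one large constant $C$ makes $l''>0$ for all $\tau$. Then $l$ is even and strictly convex, with minimizer $0$, bounded derivative, and bounded sublevel sets.

Finally, $l''(0)=C+2\ln(3/\tau)$ exceeds $2/\eta$ for small $\tau$. The function $\eta l'(\theta)-2\theta$ is then positive for small $\theta>0$ and negative for large $\theta$, so it vanishes at some $\theta_0>0$. From this point the iterates are $\theta_t=(-1)^t\theta_0$. □
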